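# Approximate Local Computation with Shared Valuations: Dichotomies under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

When exact local computation is too expensive, one settles for upper and lower bounds. This paper asks for which networks such bounds can be made tight in polynomial time. We work in the (max, +) semiring of nonnegative rationals, with bounded arity and unbounded frames, and we allow many valuations to share one table. All our hardness results assume the randomized Gap Exponential Time Hypothesis (Gap-ETH). For every class of networks we determine whether bounds within a constant factor can be computed. For classes whose primal graphs exclude a topological minor, and for dense classes with boundedly many tables, we prove that an approximation scheme exists if, and only if, the class is treewidth-pliable. This answers a question of Romero, Wrochna and Živný for these classes, and in particular for all classes of bounded degree. In every tractable case the bounds come from a linear program over small tables. The proofs rest on two hardness results for finding cliques. The first of them also excludes, under the same hypothesis, any fixed-parameter $o(k)$-approximation for Densest $k$-Subgraph.

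## 1 Introduction

Valuations with values in a semiring can be combined and projected by local computation on a join tree (Shenoy & Shafer, 1990). The cost is exponential in the width of the tree. For networks of large width, Kohlas and Wilson (2008) develop a general method for computing upper and lower bounds, extending the mini-buckets of Dechter and Rish (2003). The method forms only small tables and always gives correct bounds, but the bounds may be far apart. This raises two questions. For which networks can tight bounds be computed efficiently? And can an arbitrary algorithm succeed where computation with small tables fails?

We study these questions for the (max, +) semiring of nonnegative rationals, with valuations of bounded arity. In applications the same table is often used at many places in a network, and this changes the answer. A bipartite expander that carries one table on all its edges has large treewidth, yet it behaves like a single edge. A classification must therefore take the pattern of sharing into account, and not only the primal graph.

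For exact computation such classifications are known. Assuming FPT ≠ W[1], tractability is governed by the treewidth of a suitable core (Grohe, 2007; Carbonnel et al., 2022). For approximation, Romero et al. (2023) introduced *treewidth-pliability*, which means closeness to networks of bounded treewidth. They proved that it yields an approximation scheme and asked whether it is also necessary. They showed under Gap-ETH that the class of all tournaments has no such scheme. Necessity is still recorded as a conjecture in (DeHaan & Lee, 2026). The exact arguments do not carry over. They use the fact that an endomorphism of a core is a bijection, whereas a nearly optimal assignment may fold a network onto a much smaller one.

Assuming the randomized Gap-ETH, we prove the following.

1. A class of networks has polynomial-time bounds within a constant factor if, and only if, it satisfies a coarse form of pliability (Theorem 3). This holds for all classes of bounded arity.
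2. A class has an approximation scheme if, and only if, it is pliable, provided that it is dense with boundedly many tables (Theorem 4), or that its primal graphs exclude a topological minor (Theorem 6).
3. On networks of bounded degree, if any polynomial-time algorithm has relative error $\delta$, then a linear program over tables with boundedly many variables has relative error $O(\delta\log(2/\delta))$ (Theorem 5).

We do not settle whether pliability is necessary for all classes.

Section 2 introduces networks and the bounds obtained from small tables. Section 3 proves the two hardness results on graphs. Section 4 transfers them to networks and treats constant factors. Section 5 treats approximation schemes. There we apply a hypothetical approximation algorithm repeatedly, and each application makes a random walk on the network easier to trace back to its origin.

## 2 Networks with Shared Valuations

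### 2.1 Networks and Interpretations

Fix an integer $\rho\ge2$. A *network* $A$ consists of a finite set $V$ of variables and a finite set of *factors* $\tau=(f;X_1,\dots,X_l)$. Here $f$ is a symbol of arity $l\le\rho$ and the $X_i$ are variables. Each factor has a positive rational weight $w(\tau)$. Two variables are adjacent in the *primal graph* if they occur in a common factor.

An *interpretation* $M$ consists of a finite frame $\Omega_M$ and a table $f^M:\Omega_M^l\to\mathbb Q_{\ge0}$ for each symbol. Each factor then defines a valuation $\phi_\tau(\mathbf x)=w(\tau)f^M(\mathbf x(X_1),\dots,\mathbf x(X_l))$. We consider the projection problem

$$\operatorname{val}(A,M)=\Big(\bigotimes_\tau\phi_\tau\Big)^{\downarrow\emptyset}=\max_{\mathbf x:V\to\Omega_M}\ \sum_\tau\phi_\tau(\mathbf x).$$

The value is $0$ if the frame is empty. This is the maximum homomorphism problem of (Romero et al., 2023).

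**Example 1** *No sharing.* If all factors have different symbols, we obtain arbitrary nonnegative weighted constraints on a given hypergraph.

**Example 2** *Folding.* Let the factors be $(f;X,Y)$, where $XY$ runs over the edges of a bipartite graph, directed from left to right. Then $\operatorname{val}(A,M)$ is the total weight times the largest value of $f^M$.

An *entry* of $M$ is a symbol together with a tuple on which its table is positive. The graph $G(M)$ has vertex set $\Omega_M$, and two distinct elements are adjacent if they occur in a common entry.

We say that $M'$ *lies over* $M$ if there is a map $g:\Omega_{M'}\to\Omega_M$ with $f^{M'}(\boldsymbol\omega)\le f^M(g\boldsymbol\omega)$ for all symbols and tuples. This relation is transitive and implies $\operatorname{val}(A,M')\le\operatorname{val}(A,M)$. The map $g$ sends adjacent elements to equal or adjacent ones. Any restriction of $M$ to a subset of its frame lies over $M$.

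**Lemma 1** *Let $A$ be a network and $M$ an interpretation.*

1. *There is an $M_0$ over $M$ with the same value such that $G(M_0)$ is a subgraph of the primal graph of $A$.*
2. *Suppose that a random subset of $\Omega_M$ contains each element with probability at most $\varepsilon$. Then deleting some outcome of this subset leaves a value of at least $(1-\rho\varepsilon)\operatorname{val}(A,M)$.*

*Proof.* Let $\mathbf x$ be an optimal assignment. For (1), take the frame $V$. Give each factor $\tau$ the table value $\phi_\tau(\mathbf x)/w(\tau)$, and all other tuples the value $0$. Then $M_0$ lies over $M$ by $\mathbf x$, and the identity assignment attains the value. For (2), the image of a factor under $\mathbf x$ meets the subset with probability at most $\rho\varepsilon$. ∎

**Definition 1** *Let $0<\beta\le1$ and let $c>\rho$ be an integer. A network $A$ is $(\beta,c)$-boundable if there is a randomized algorithm with the following properties. Given $M$, it returns with probability at least $9/10$ a number $U$ with*

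$$\beta U\le\operatorname{val}(A,M)\le U.$$

*It runs in time $O(|\Omega_M|^c)$ whenever the table values are confined to a finite set. The hidden constant may depend on $A$ and on this set.*

A class of networks *has $\beta$-bounds* if one randomized polynomial-time algorithm computes such a number $U$ for all its members and all interpretations. Its members are then $(\beta,c)$-boundable with a common $c$. The class has an *approximation scheme* if it has $(1-\delta)$-bounds for every $\delta\in(0,1)$.

### 2.2 Bounds from Small Tables

**Definition 2** *The number $\alpha_t(A)$ is the largest $\alpha\le1$ such that over every $M$ there is an $M'$ with $G(M')$ of treewidth at most $t$ and $\operatorname{val}(A,M')\ge\alpha\operatorname{val}(A,M)$. For a class $\mathcal A$, put $\alpha_t(\mathcal A)=\inf_{A\in\mathcal A}\alpha_t(A)$.*

Let $t\ge\rho-1$. The linear program of Sherali and Adams (1990) chooses a probability table $\mu_s$ on the configurations of each set $s$ of at most $t+1$ variables. The tables must be consistent under marginalization. The program maximizes $\sum_\tau\mathbb E_\mu\phi_\tau$. Its value $U_t(A,M)$ can be computed in polynomial time for fixed $t$.

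The next two propositions restate the algorithmic side of (Romero et al., 2023) in the form that we need.

**Proposition 1** $\ \alpha_t(A)\,U_t(A,M)\le\operatorname{val}(A,M)\le U_t(A,M)$.

*Proof.* The second inequality is clear. Take an optimal $\mu$. Let $M_0$ have frame $V$, with table value $\mathbb E_\mu\phi_\tau/w(\tau)$ at each factor $\tau$ and $0$ elsewhere. Then $\operatorname{val}(A,M_0)\ge U_t$. Choose $M'$ over $M_0$, by a map $g$, as in Definition 2.

Take a join tree for $G(M')$ whose nodes have at most $t+1$ elements. On a node $B$, draw a configuration from $\mu_{g(B)}$ and compose it with $g$. These distributions agree on the separators. They are therefore the marginals of one random map $\mathbf y:\Omega_{M'}\to\Omega_M$.

Every entry of $M'$ lies within a node and is sent by $g$ to a factor. Hence $\mathbb E f^M(\mathbf y\boldsymbol\omega)\ge f^{M'}(\boldsymbol\omega)$. Composing an optimal assignment for $M'$ with $\mathbf y$ gives $\operatorname{val}(A,M)\ge\operatorname{val}(A,M')\ge\alpha_t(A)U_t$. ∎

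A class $\mathcal A$ is *pliable* if for every $\varepsilon>0$ there is a $t$ with the following property. For each $A\in\mathcal A$ there is a network $B$, with primal treewidth at most $t$, such that for all $M$

$$e^{-\varepsilon}\operatorname{val}(A,M)\le\operatorname{val}(B,M)\le e^{\varepsilon}\operatorname{val}(A,M).$$

**Proposition 2** *A class $\mathcal A$ is pliable if, and only if, $\alpha_t(\mathcal A)\to1$ as $t\to\infty$. In particular, a pliable class has an approximation scheme.*

*Proof.* Given $B$ as above, Lemma 1 (1) applied to $B$ shows that $\alpha_t(A)\ge e^{-2\varepsilon}$.

For the converse, let $\alpha=\alpha_t(A)$. A *folding* of $A$ is a network $B$ of primal treewidth at most $t$, obtained by dropping factors and identifying variables, together with a map $g$ from its variables to $V$. Weights of identified factors are added. There are finitely many foldings, and each satisfies $\operatorname{val}(B,M)\le\operatorname{val}(A,M)$. For a factor $\tau$ of $A$, let $w_B(\tau)$ be the weight of the factors that $g$ sends to $\tau$.

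Any nonnegative vector $u$ indexed by the factors defines an interpretation with frame $V$ and value at least $\langle u,w\rangle$. Definition 2 then gives a folding with $\langle u,w_B\rangle\ge\alpha\langle u,w\rangle$. By the minimax theorem, some convex combination satisfies $\sum_i\lambda_iw_{B_i}\ge\alpha w$. The disjoint union of the $B_i$, with weights scaled by $\lambda_i$, has value between $\alpha\operatorname{val}(A,M)$ and $\operatorname{val}(A,M)$ for every $M$. ∎

## 3 Two Hard Problems on Graphs

We use the randomized form of the hypothesis of (Dinur, 2016; Manurangsi & Raghavendra, 2017). The bound on occurrences entails no loss of generality.

**Gap-ETH.** *There are constants $\gamma,\eta\in(0,1)$ and $b$ with the following property. Consider 3-CNF formulas with $m$ clauses in which every variable occurs at most $b$ times. No bounded-error randomized algorithm running in time $O(2^{\gamma m})$ distinguishes the satisfiable formulas from those in which every assignment falsifies at least $\eta m$ clauses.*

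We call formulas of the second kind *far from satisfiable*. In the proofs, $m$ is large and all other parameters are constant.

The graphs in this section have $n$ vertices, divided into $k$ *groups*. A *transversal clique* is a clique with one vertex in each group. A property of such graphs is *$c$-hard* if no randomized algorithm with error at most $1/10$ and running time $O(n^c)$ distinguishes the graphs with a transversal clique from the graphs with the property.

### 3.1 Sampled Graphs

Let $\mathcal U$ be a finite set of *labels* with a symmetric compatibility relation, and let $1\le\kappa\le|\mathcal U|$. The *sampled graph* has $k$ groups of $\lceil10k|\mathcal U|/\kappa\rceil$ vertices each. Every vertex receives an independent uniform label. Two vertices are adjacent if their labels are compatible.

**Lemma 2**

1. *Suppose that there are $\kappa$ labels, any two of which, equal or not, are compatible. Then a transversal clique exists with probability at least $0.99$.*
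2. *For $i=1,\dots,l$, fix a rule that assigns a set of at most $a_i\kappa$ labels to each sequence of $i-1$ labels. The probability that there are distinct vertices $x_1,\dots,x_l$, each with its label in the set assigned to the preceding labels, is at most $(11k^2)^l\prod_ia_i$.*

*Proof.* A group misses the $\kappa$ labels with probability at most $e^{-10k}$, which gives (1). A fixed sequence of vertices obeys the rules with probability at most $\prod_i(a_i\kappa/|\mathcal U|)$. There are at most $11k^2|\mathcal U|/\kappa$ vertices, which gives (2). ∎

### 3.2 Cliques against Locally Sparse Graphs

A graph is *$D$-degenerate* if each of its nonempty subgraphs has a vertex of degree at most $D$.

**Theorem 1** *Assume Gap-ETH. For every $c\ge2$ there is a $D=D(c)$ such that, for all $k$ and $K$, the following property is $c$-hard: every subgraph with at most $K$ vertices is $D$-degenerate.*

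The graph of partial assignments and the idea of sampling it come from (Manurangsi, 2017; Chalermsook et al., 2020), where they are used to control complete bipartite subgraphs. The last step below excludes all small subgraphs of large minimum degree.

*Proof.* Let the formula have $\nu$ variables, so that $m/b\le\nu\le3m$. Put $\ell=\lceil\theta\nu\rceil$ for a small constant $\theta>0$. A label is a set of $\ell$ literals which contains no complementary pair and falsifies no clause. Two labels are compatible if their union contains no complementary pair. Put $\kappa=\binom\nu\ell$.

A satisfying assignment gives $\kappa$ labels as in Lemma 2 (1). We may therefore reject the formula if $|\mathcal U|<\kappa$. Choose $\theta$, depending only on $c$, so that $(2^\ell\kappa)^c=O(2^{\gamma m/2})$. Then the sampled graph can be built, and an $O(n^c)$ algorithm run on it, in time $O(2^{\gamma m})$. It remains to show that a formula far from satisfiable yields the stated property with probability $1-o(1)$.

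*Step 1.* Put $\zeta=\eta\theta^3/(4b)$. We claim that any set $S$ of at most $\nu$ literals contains at most $2^{-\zeta m}\kappa$ labels.

We may assume that $|S|=\nu$. If $S$ contains $d$ complementary pairs, then it misses $d$ variables. Choose an assignment which uses a literal of $S$ for every other variable. It falsifies at least $\eta m-bd$ clauses that avoid the missed variables. At least a fraction $1/(3b)$ of these clauses can be chosen with disjoint variables.

Using either the pairs or these clauses, we find at least $\eta m/(4b)$ disjoint subsets of $S$, each of size at most three, none of which is contained in a label. Now keep each literal of $S$ independently with probability $\ell/\nu$. The result contains none of these subsets with probability at most $e^{-\zeta m}$. It has size $\ell$ with probability at least $1/(\nu+1)$. Hence $S$ contains at most $(\nu+1)e^{-\zeta m}\kappa$ labels, which proves the claim.

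*Step 2.* Put $t=\lceil7/\zeta\rceil$. There are at most $2^{6m}$ sets $S$. By Lemma 2 (2), with probability $1-o(1)$ none of them contains the labels of $t$ distinct vertices.

In that event the labels of any $t$ vertices cover more than $\nu$ literals. The label of a common neighbour avoids the negations of these literals. It thus lies in a set of fewer than $\nu$ literals, determined by the $t$ labels.

*Step 3.* Put $D=\lceil8t/\zeta\rceil$. Suppose that a subgraph on $l\le K$ vertices has minimum degree greater than $D$. In a random ordering, a vertex has fewer than $t$ earlier neighbours with probability at most $t/D$. So some ordering has at most $\zeta l/8$ such vertices.

For these vertices we allow all labels, so that $a_i\le2^\ell\le2^{3m}$. For each other vertex, Steps 1 and 2 give a rule with $a_i=2^{-\zeta m}$, specified by the positions of $t$ earlier neighbours. (The rule returns the empty set if their labels cover at most $\nu$ literals.) Then $\prod_ia_i\le2^{-\zeta ml/2}$. The number of such systems of rules depends only on $K$. By Lemma 2 (2), with probability $1-o(1)$ none of them is obeyed. ∎

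**Corollary 1** *Assume Gap-ETH. Then Densest $k$-Subgraph has no $o(k)$-approximation in time $F(k)n^{O(1)}$, for any function $F$.*

*Proof.* Take $K=k$. The optimum is $\binom k2$ in one case and at most $Dk$ in the other, and $D$ does not depend on $k$. ∎

Chalermsook et al. (2020) exclude the ratio $k^{o(1)}$ under Gap-ETH. Manurangsi et al. (2021) exclude $o(k)$ under a strong planted clique hypothesis.

### 3.3 A Linear Bound

Section 5 needs a bound that is linear in $c$, and the proof above does not give one. We obtain it by asking only that every clique of a fixed size should contain an edge of a sparse graph.

**Theorem 2** *Assume Gap-ETH. There are constants $r,C\ge2$ such that, for all $c\ge2$, $k$ and $K$, the following property is $c$-hard. For every set $X$ of at most $K$ vertices there are sets $\operatorname{Out}(x)\subseteq X$, for $x\in X$, each of size at most $Cc$, such that every $r$-clique in $X$ contains distinct vertices $x,y$ with $y\in\operatorname{Out}(x)$.*

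We start from the graph of (Feige et al., 1996). The counting is in the spirit of the container method of (Kleitman & Winston, 1982).

*Proof.* Let $E$ be the set of pairs consisting of a clause and a satisfying assignment of its variables. Thus $m\le|E|\le7m$. Two elements *agree* if they give the same values to their common variables.

Put $\theta=\min(\gamma,\eta)/(10c)$ and $q=\lceil\theta m\rceil\le\eta m/4$. The labels are the $q$-subsets of $E$. Two labels are compatible if every element of one agrees with every element of the other. Put $\kappa=\binom mq$. Then

$$|\mathcal U|/\kappa\le\big(7m/(m-q)\big)^q\le2^{4q}.$$

So the reduction runs in time $O(2^{\gamma m})$, and Lemma 2 (1) handles satisfiable formulas. Assume from now on that the formula is far from satisfiable. A set of pairwise agreeing elements then has size at most $(1-\eta)m$.

*Step 1.* Put $s=\lceil14/\eta\rceil$ and $m'=(1-\eta/2)m$. Let $H$ be the binary entropy function. Choose $\xi\in(0,1/2)$ and $\zeta\in(0,1)$, depending only on $\eta$, with

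$$2^{H(\xi)}\,14^{\xi}\,\frac{1-\eta/2}{1-\eta/4}\le2^{-\zeta}.$$

Let $S\subseteq E$ have size at most $m'$. The number of $q$-tuples over $E$ with at most $\xi q$ positions outside $S$ is at most $(2^{H(\xi)}14^\xi m')^q$. Also $q!\,\kappa\ge(m-q)^q$. Hence at most $2^{-\zeta q}\kappa$ labels have at most $\xi q$ elements outside $S$.

Consider a sequence of distinct vertices $x_1,\dots,x_l$. A subset of $E$ is *known before* $x_i$ if it is a union of labels of earlier vertices, or the set of elements which agree with all of such a union. Call $x_i$ *predictable* if there is an intersection $S$ of at most $s$ sets known before $x_i$ such that $|S|\le m'$ and the label of $x_i$ has at most $\xi q$ elements outside $S$.

Put $\varepsilon_0=\zeta/10$. If fewer than $\varepsilon_0l$ vertices are unpredictable, then the sequence obeys rules with

$$\prod_ia_i\le2^{(4\varepsilon_0-\zeta(1-\varepsilon_0))ql}\le2^{-\zeta ql/2}.$$

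For $l\le K$, the number of systems of rules does not depend on $m$. So with probability $1-o(1)$, every sequence of $l\le K$ vertices has at least $\varepsilon_0l$ unpredictable members. We assume this from now on.

*Step 2.* Fix $X$ and an ordering of it. For $x,y\in X$, let $S(x,y)$ be the union of the labels of those neighbours of $x$ in $X$ which precede $y$. A neighbour $y$ of $x$ is *new for* $x$ if more than $\xi q/s$ elements of its label lie outside $S(x,y)$. Each such $y$ enlarges the union by more than $\xi q/s$ elements. So at most $7s/(\xi\theta)$ vertices are new for $x$.

Let $y_1,\dots,y_s$ be a clique, listed in order, in which no vertex is new for another. We claim that one of its vertices is predictable. Let $T_i$ be the set of elements that agree with all of $S(y_i,y_i)$, and put

$$C_i=T_i\cap\bigcap_{j>i}S(y_j,y_i).$$

All these sets are known before $y_i$. The label of $y_i$ lies in $T_i$, and so it has at most $\xi q$ elements outside $C_i$.

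For $i<j$ we have $C_i\subseteq S(y_j,y_j)$ and $C_j\subseteq T_j$. Hence every element of $C_i$ agrees with every element of $C_j$. The elements that lie in at least two of the $C_i$ therefore agree pairwise, and there are at most $(1-\eta)m$ of them. The remaining parts of the $C_i$ are disjoint. So some $C_i$ has size at most $(1-\eta)m+7m/s\le m'$, which proves the claim.

*Step 3.* Put $r=\lceil2s/\varepsilon_0\rceil$. Take any probability distribution on the $r$-cliques of $X$. Weight each vertex by its probability of lying in the clique, and order $X$ by decreasing weight.

Every initial segment has a fraction at least $\varepsilon_0$ of unpredictable vertices. By summation by parts, the random clique contains at least $\varepsilon_0r$ of them in expectation. It thus contains at least $s$ of them with probability at least $\varepsilon_0/2$. In that event, by Step 2, one of its vertices is new for another.

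By the minimax theorem there is a random ordering of $X$ under which each $r$-clique has such a pair with probability at least $\varepsilon_0/2$. Let $\operatorname{Out}(x)$ consist of the vertices that are new for $x$ with probability at least $\varepsilon_0/(2r^2)$. Then every $r$-clique contains the required pair. Moreover $|\operatorname{Out}(x)|\le14r^2s/(\varepsilon_0\xi\theta)$, which is a constant multiple of $c$. ∎

## 4 Bounds Within a Constant Factor

We now use a hard property to turn an algorithm into a structural statement. As in (Grohe, 2007), we attach vertices of an input graph to the elements of a fixed structure.

Let $M$ be an interpretation. Give each $\omega\in\Omega_M$ a list $L(\omega)\subseteq\{1,\dots,k\}$ of size at most $N$, where $N\ge1$. Let $\Gamma$ be a graph with $k$ groups. A *partial clique* on a list is a function $\lambda$ that selects a vertex from each listed group, such that the selected vertices are pairwise adjacent.

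The frame of the interpretation $M[\Gamma]$ consists of the pairs $(\omega,\lambda)$, where $\lambda$ is a partial clique on $L(\omega)$. A tuple $((\omega_i,\lambda_i))_i$ has the table value $f^M(\omega_1,\dots,\omega_l)$ if the $\lambda_i$ are restrictions of a single partial clique, and the value $0$ otherwise. Clearly $M[\Gamma]$ lies over $M$.

**Lemma 3** *Let $A$ be $(\beta,c)$-boundable, and consider any $cN$-hard property. Then there are a graph $\Gamma$ with this property and a restriction $M'$ of $M[\Gamma]$ to at most $|V|$ elements such that $\operatorname{val}(A,M')\ge\beta\operatorname{val}(A,M)$.*

*Proof.* Keep $A$, $M$ and the lists fixed. The frame of $M[\Gamma]$ has $O(n^N)$ elements, so a bound $U$ for it can be computed in time $O(n^{cN})$. If $\Gamma$ has a transversal clique, then $U\ge\operatorname{val}(A,M[\Gamma])=\operatorname{val}(A,M)$.

Suppose that every graph with the property had $\operatorname{val}(A,M[\Gamma])<\beta\operatorname{val}(A,M)$. Then $U<\operatorname{val}(A,M)$ for these graphs, which contradicts hardness. So a suitable $\Gamma$ exists. Restrict $M[\Gamma]$ to the image of an optimal assignment. ∎

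**Lemma 4** *Assume Gap-ETH, and let $A$ be $(\beta,c)$-boundable. Over every $M$ there is an $M'$ such that $G(M')$ is $D(c)$-degenerate and $\operatorname{val}(A,M')\ge\beta\operatorname{val}(A,M)$.*

*Proof.* Use one group for each element, and put $L(\omega)=\{\omega\}$. Apply Lemma 3 and Theorem 1 with $K=|V|$. The map $(\omega,\lambda)\mapsto\lambda(\omega)$ embeds $G(M')$ into $\Gamma$. ∎

**Theorem 3** *Assume Gap-ETH. If $A$ is $(\beta,c)$-boundable, then*

$$\alpha_{\rho-1}(A)\ge\tfrac12\,\beta\,(2\rho D(c))^{-\rho}.$$

*Hence the following are equivalent for any class $\mathcal A$ of networks of arity at most $\rho$:*

1. *$\mathcal A$ has $\beta$-bounds for some $\beta>0$;*
2. *$\alpha_t(\mathcal A)>0$ for some $t$;*
3. *$\alpha_{\rho-1}(\mathcal A)>0$.*

*Proof.* Take $M'$ from Lemma 4, and order its frame so that each element has at most $D$ later neighbours. Mark each element independently with probability $\theta=1/(2\rho D)$. Keep a marked element if its marked later neighbours form a clique of size at most $\rho-1$. The ordering eliminates the kept elements without fill-in, so they induce a graph of treewidth at most $\rho-1$.

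An entry is kept whenever its elements are marked and none of their other later neighbours is. This has probability at least $\theta^\rho(1-\rho D\theta)=\theta^\rho/2$. The inequality follows, and so (1) implies (3). Trivially (3) implies (2). Finally (2) implies (1) by Proposition 1, since $\alpha_t$ is nondecreasing in $t$. ∎

## 5 Approximation Schemes

By Proposition 2, to prove that a class with an approximation scheme is pliable we must show that $\alpha_t(\mathcal A)\to1$. For dense networks Lemma 4 is enough. For sparse networks it gives no information, and we use Theorem 2 instead.

### 5.1 Dense Networks

Let $w_f$ be the total weight of the factors with symbol $f$. A class is *dense* if there is a constant $B$ such that each of its networks satisfies the following conditions:

- it uses at most $B$ symbols;
- no factor repeats a variable;
- for each symbol $f$, the $f$-factors containing any two given variables have total weight at most $Bw_f/|V|^2$.

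Every class of tournaments is dense. So is every class of loopless digraphs with $\Omega(|V|^2)$ arcs.

**Theorem 4** *Assume Gap-ETH. A dense class of networks of arity at most $\rho$ has an approximation scheme if, and only if, it is pliable.*

*Proof.* Suppose that there is a scheme. Given $\delta$, $A$ and $M$, take $M'$ from Lemma 4 with $\beta=1-\delta$. Fix an optimal assignment for $M'$. Call an element *light* if at most $\theta|V|$ variables are assigned to it.

Set to zero all entries with two distinct light elements. The resulting graph has a vertex cover of size at most $1/\theta$, and hence treewidth at most $1/\theta$. By degeneracy, at most $D\theta|V|^2$ pairs of variables were assigned to adjacent light elements. So the loss is at most $BD\theta\sum_fw_f\max f^M$.

For a fixed $f$, assign each variable to a random position of a best tuple of $f^M$. This shows that $\operatorname{val}(A,M)\ge\rho^{-\rho}w_f\max f^M$. With $\theta=\delta/(B^2D\rho^\rho)$, the loss is therefore at most $\delta\operatorname{val}(A,M)$. Thus $\alpha_t(\mathcal A)\ge1-2\delta$ for $t\ge1/\theta$. ∎

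### 5.2 Splitting along a Graph of Bounded Degree

Let $Q$ be a graph of maximum degree at most $\Delta$, where $\Delta\ge2$. A *$Q$-colouring* of a set $Z\subseteq\Omega_M$ is a map $\operatorname{col}:Z\to V(Q)$ which sends adjacent elements to equal or adjacent vertices. Any interpretation over $M$ inherits a $Q$-colouring of the preimage of $Z$.

The *split* of $M$ at radius $R$ is defined as follows. Keep the elements outside $Z$. Replace $Z$ by a disjoint union of *copies*, one for each $z\in V(Q)$. The copy for $z$ consists of the elements whose colour is within distance $R$ of $z$. A tuple that meets at most one copy keeps its table value from $M$, and every other tuple gets the value $0$. The split lies over $M$.

**Proposition 3** *Assume Gap-ETH. For all $c$, $\Delta$ and $\delta\in(0,1)$ there is a radius $R^*=R^*(c,\Delta,\delta,\rho)$ with the following property. Let $A$ be $(1-\delta,c)$-boundable, and let $M^*$ be the split at radius $R^*$ of any $M$, for any $Z$, $Q$ and colouring as above. Then*

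$$\operatorname{val}(A,M^*)\ge\big(1-12\,\delta\ln(\rho\Delta/\delta)\big)\operatorname{val}(A,M).$$

Each use of Lemma 3 may change the optimal assignment completely. We therefore need an invariant which does not refer to any particular assignment.

A *chain over $M$* is a finite stationary reversible Markov chain $X_0,X_1,\dots$ together with a map from its states to $Z$, such that each possible transition is mapped to a pair of equal or adjacent elements. States inherit colours and lists from their images. Given lists $L(\omega)\subseteq V(Q)$, call a walk $X_0,\dots,X_R$ *traced* if $\operatorname{col}(X_0)\in L(X_i)$ for all $i\le R$.

We say that $M$ has *$(R,N,p)$-lists* if there are lists for the elements of $Z$ such that:

- each $L(\omega)$ contains at most $N$ colours, all within distance $R$ of $\operatorname{col}(\omega)$;
- in every chain over $M$, the walk $X_0,\dots,X_R$ is traced with probability at least $p$.

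The balls of radius $R$ form $(R,\Delta^{R+1},1)$-lists. Tripling the radius would cube this bound on their size. The next lemma triples the radius while only squaring the size.

**Lemma 5** *Assume Gap-ETH. Let $A$ be $(1-\delta,c)$-boundable and let $M$ have $(R,N,p)$-lists. Then there is an $M'$ over $M$ with $\operatorname{val}(A,M')\ge(1-\delta)\operatorname{val}(A,M)$ which has*

$$\big(3R,\ 2CcN^2,\ (p/2)^{r+1}/r^2\big)\text{-lists}.$$

*Proof.* Use one group for each colour, and give empty lists to the elements outside $Z$. Apply Lemma 3 and Theorem 2, with exponent $cN$ and $K=N|V|$. This gives $\Gamma$ and $M'$.

Let $X$ be the set of vertices of $\Gamma$ selected by elements of $M'$. Take the sets $\operatorname{Out}(x)$ for $X$, and add $x$ itself to $\operatorname{Out}(x)$. Define $L'(\omega,\lambda)$ to be the set of groups of the vertices in

$$\bigcup_{z\in L(\omega)}\operatorname{Out}(\lambda(z)),$$

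omitting those at distance more than $3R$ from $\operatorname{col}(\omega)$. Then $L'(\omega,\lambda)\supseteq L(\omega)$, and its size is at most $N(CcN+1)\le2CcN^2$.

Consider a chain over $M'$. It is also a chain over $M$. In what follows, "traced" refers to the old lists and to walks of length $R$. Call a state *good* if a walk started there is traced with probability at least $p/2$. Call a walk *useful* if it is traced and starts at a good state. A stationary walk is useful with probability at least $p/2$.

Draw a stationary state $u$, and then $r$ conditionally independent stationary walks ending at $u$. By Jensen's inequality, all are useful with probability at least $(p/2)^r$. In this event their initial colours $z_1,\dots,z_r$ lie in the old list of $u$.

Let $\lambda$ be the partial clique at $u$. Either two of the $z_i$ coincide, or the vertices $\lambda(z_i)$ form an $r$-clique in $X$. In both cases $\lambda(z_i)\in\operatorname{Out}(\lambda(z_j))$ for some $i\ne j$. By symmetry, with probability at least $(p/2)^r/r^2$ the first two walks are useful and

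$$\lambda(z_1)\in\operatorname{Out}(\lambda(z_2)).\tag{5.1}$$

By reversibility, the first walk followed by the reverse of the second is a stationary walk $X_0,\dots,X_{2R}$. In the event just described, $X_{2R}$ is good. So the next $R$ steps form a traced walk with conditional probability at least $p/2$.

When this happens, $z_2$ lies in the old list of each of $X_R,\dots,X_{3R}$. Adjacent elements of $M'$ select the same vertex from every group that both list. Hence all these states select $\lambda(z_2)$. By (5.1), their new lists contain $z_1=\operatorname{col}(X_0)$, which is within distance $3R$ of their colours. For $X_0,\dots,X_R$ the old lists already contain $z_1$. ∎

**Lemma 6** *Let $M$ have $(R,N,p)$-lists and put $\varphi=\sqrt{\ln(N/p^2)/R}$. Let $a$ be a symmetric nonnegative weighting of the ordered pairs of adjacent elements of $Z$, with total weight $\|a\|$. Then $Z$ has a partition such that the colours of each part lie in a ball of radius $R$, and the edges between different parts have total weight at most $\varphi\|a\|$.*

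*Proof.* We remove parts one at a time. Let $U$ be the set of remaining elements. An element with no edge of positive weight inside $U$ forms a part by itself. When there is no such element, the weights define a reversible chain on $U$. Let $\pi$ be its stationary distribution, proportional to the weighted degrees.

Put $U_z=\{u\in U:z\in L(u)\}$. Let $P_z$ be the transition matrix restricted to $U_z$, and let $\Lambda$ be the largest of the norms of the $P_z$ in $L^2(\pi)$. Two applications of the Cauchy–Schwarz inequality give

$$p\le\sum_z\big\langle1_{\operatorname{col}=z},P_z^R1_{U_z}\big\rangle_\pi\le\Lambda^R\sum_z\sqrt{\pi(\operatorname{col}=z)\,\pi(U_z)}\le\Lambda^R\sqrt N .$$

Hence $2(1-\Lambda)\le-2\ln\Lambda\le\varphi^2$.

The number $\Lambda$ is the top eigenvalue of some $P_z$. Cheeger's inequality for a killed reversible chain (Lawler & Sokal, 1988) gives a nonempty $W\subseteq U_z$ with

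$$a(W,U\setminus W)\le\sqrt{2(1-\Lambda)}\;a(W,U).$$

The colours of $W$ are within distance $R$ of $z$. Make $W$ a part and continue. The quantities $a(W,U)$ sum to at most $\|a\|$. ∎

*Proof of Proposition 3.* Let $j$ be the least integer with $(2/3)^j\ln\Delta<\delta^2/\rho^4$. Then $j+1\le12\ln(\rho\Delta/\delta)$.

Start with the balls of radius $R$ and apply Lemma 5 $j$ times. We obtain an $M'$ over $M$ of value at least $(1-\delta)^j\operatorname{val}(A,M)$. It has $(3^jR,N_j,p_j)$-lists, where

$$N_j\le(2Cc\Delta^{R+1})^{2^j}$$

and $p_j>0$ depends only on $j$. It follows that

$$\frac{\ln(N_j/p_j^2)}{3^jR}\le(2/3)^j\ln\Delta+O(1/R),$$

with a hidden constant that depends only on $c$, $\Delta$ and $j$. Choose $R$ so that the right-hand side is at most $\delta^2/\rho^4$, and put $R^*=3^jR$.

Fix an optimal assignment for $M'$. For distinct coloured elements $u,v$, let $a(u,v)$ be the total contribution of the factors whose image contains both. Then $\|a\|\le\rho^2\operatorname{val}(A,M')$. Lemma 6 gives a partition such that the factors meeting two parts contribute at most $\delta\operatorname{val}(A,M')$.

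Send each part into a copy in $M^*$ which contains its image in $M$. Send every uncoloured element to its image in $M$. A factor that meets at most one part loses nothing. Hence $\operatorname{val}(A,M^*)\ge(1-\delta)^{j+1}\operatorname{val}(A,M)$. ∎

### 5.3 Networks of Bounded Degree

**Theorem 5** *Assume Gap-ETH. For all $c$, $\Delta\ge2$ and $\delta\in(0,1)$ there is a $t=t(c,\Delta,\delta,\rho)$ with the following property. If $A$ is $(1-\delta,c)$-boundable and its primal graph has maximum degree at most $\Delta$, then*

$$\alpha_t(A)\ge1-12\,\delta\ln(\rho\Delta/\delta).$$

*In particular, a class of networks of bounded arity and bounded degree has an approximation scheme if, and only if, it is pliable.*

*Proof.* Pass to the interpretation $M_0$ of Lemma 1 (1). Apply Proposition 3 with $Q$ the primal graph, $Z=V$ and the identity colouring. Every component of the graph of the split has at most $\Delta^{R^*+1}$ vertices. ∎

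**Example 3** *Cubic graphs of large girth.* Take any class of cubic graphs of unbounded girth. Consider all their orientations as networks with a single binary symbol. Romero et al. (2023) prove that this class is not pliable. By Theorem 5 it has no approximation scheme under Gap-ETH.

### 5.4 Networks Excluding a Topological Minor

A class of graphs *excludes a topological minor* if, for some $h$, none of its members contains a subdivision of $K_h$. Classes of bounded degree and proper minor-closed classes are examples.

Recall that the *treedepth* of a graph is the least height of a rooted forest on its vertices in which the ends of each edge are related as ancestor and descendant. It bounds the treewidth. The *torso* of a node in a tree decomposition is the graph induced by its bag, with each intersection with a neighbouring bag made into a clique. We use two published results.

- For every $h$ there is an $a\ge2$ such that each graph without a subdivision of $K_h$ has a tree decomposition of the following kind. Neighbouring bags share at most $a$ vertices. Each torso either has no $K_a$ minor, or has at most $a$ vertices of degree greater than $a$ (Grohe & Marx, 2015).
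- For all $a$ and $\varepsilon>0$ there is a $t$ with the following property. Every graph without a $K_a$ minor has a random vertex set, containing each vertex with probability at most $\varepsilon$, whose deletion leaves treedepth at most $t$ (DeVos et al., 2004; Dvořák & Sereni, 2020).

Fix $h$ and $a$. The empty graph is *$0$-layered*. A graph $H$ is *$d$-layered* if there are a set $Y\subseteq V(H)$ and a graph $Q\supseteq H[Y]$ on $Y$ such that:

1. each component of $Q$ has no $K_a$ minor, or has at most $a$ vertices of degree greater than $a$;
2. the neighbours in $Y$ of each component of $H-Y$ form a clique of $Q$;
3. $H-Y$ is $(d-1)$-layered.

By induction, this property is preserved by subgraphs and disjoint unions.

**Lemma 7** *For every $\varepsilon\in(0,1)$ there is a $d$ with the following property. Each graph without a subdivision of $K_h$ has a random vertex set, containing each vertex with probability at most $2\varepsilon$, whose deletion leaves a $d$-layered graph.*

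*Proof.* Root the tree decomposition above. A vertex is *owned* by the highest node whose bag contains it. Let $\sigma(x)$ be the intersection of the bag of node $x$ with the bag of its parent, and let it be empty at the root.

Delete each vertex independently with probability $\varepsilon$. The *anchor* of $x$ is the deepest node that owns a surviving vertex of $\sigma(x)$, if there is one. Taking anchors as parents defines a new rooted forest on the nodes.

Follow the anchors $x_0,x_1,\dots$ from a fixed node, exposing the vertices of $\sigma(x_i)$ on reaching $x_i$. By the running intersection property, a previously exposed vertex of $\sigma(x_{i+1})$ lies in $\sigma(x_i)$. At least one survivor of $\sigma(x_i)$ is owned by $x_{i+1}$, and so does not lie in $\sigma(x_{i+1})$. The number of survivors therefore decreases at every step in which no newly exposed vertex survives.

Thus, whatever has happened before, the sequence ends within the next $a$ steps with probability at least $\varepsilon^{a^2}$. Choose $d$ so that it has more than $d$ nodes with probability at most $\varepsilon$. Delete also all vertices owned by nodes below the first $d$ levels of the new forest.

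Let $uv$ be a remaining edge whose ends have different owners, with the owner $x$ of $u$ the deeper one. Then $v\in\sigma(x)$. By induction along the anchors, the owner of $v$ is an ancestor of $x$ in the new forest.

Let $H$ be the remaining graph and $Y$ the set of its vertices owned by the new roots. Let $Q$ be the disjoint union of the torsos of these roots, each restricted to the surviving vertices it owns. Condition 1 holds.

A component of $H-Y$ lies in the new subtree of a child $x$ of some root $x'$. Its neighbours in $Y$ belong to $\sigma(x)$ and are owned by $x'$. They therefore lie in $\sigma(x'')$, where $x''$ is the original child of $x'$ on the path to $x$. This set is a clique of the torso of $x'$, so condition 2 holds. Repeating the argument on the following levels gives condition 3. ∎

**Lemma 8** *Assume Gap-ETH, and let $\mathcal A$ have an approximation scheme. For all $d$ and $\varepsilon>0$ there is a $t$ with the following property. Let $A\in\mathcal A$, and let $Z\subseteq\Omega_M$ induce a $d$-layered subgraph of $G(M)$. Then there is an $M'$ over $M$, by a map $g$, such that:*

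- $\operatorname{val}(A,M')\ge(1-\varepsilon)\operatorname{val}(A,M)$;
- *$g$ is injective outside $g^{-1}(Z)$;*
- *$g^{-1}(Z)$ induces a graph of treedepth at most $t$.*

*Proof.* We use induction on $d$. The case $d=0$ is trivial. Let $H$ be the graph induced by $Z$, and take $Y$ and $Q$ as in the definition.

First treat the components of $Q$ without a $K_a$ minor. By the second cited result and Lemma 1 (2), we can delete elements so that these components have bounded treedepth, losing at most a fraction $\varepsilon/3$ of the value.

Let $Y_0$ be the set of vertices of degree at most $a$ in the other components of $Q$. Let $Z_0$ consist of $Y_0$ and of all components of $H-Y$ with a neighbour in $Y_0$. Colour each vertex of $Y_0$ by itself. Colour each of these components by one of its neighbours in $Y_0$. By condition 2 this is a $Q[Y_0]$-colouring of $Z_0$. Apply Proposition 3 with $\delta$ small enough that the split $M^*$ loses at most a further fraction $\varepsilon/3$.

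Let $Y^*$ and $Z^*$ be the preimages in $M^*$ of $Y$ and of $Z\setminus Y$. Define a graph $Q^*$ on $Y^*$ by joining two elements if their images are adjacent in $Q$ and they do not lie in different copies. It contains all edges of $G(M^*)$ within $Y^*$.

The graph $Q^*$ has bounded treedepth. This is clear for the components treated first. In any other component, removing at most $a$ vertices leaves pieces with at most $a^{R^*+1}$ vertices each.

Each component of $G(M^*)[Z^*]$ lies in one copy, or has no element or neighbour in any copy. So its neighbours in $Y^*$ form a clique of $Q^*$. Also $G(M^*)[Z^*]$ is a disjoint union of subgraphs of $H-Y$, and hence is $(d-1)$-layered.

Apply the induction hypothesis to $M^*$ and $Z^*$, with $\varepsilon/3$. In the resulting interpretation, each component of the preimage of $Z^*$ has bounded treedepth, and its neighbours in $Y^*$ still form a clique of $Q^*$. A clique lies on one root path of a treedepth forest for $Q^*$. Attach the forest of each component below the deepest vertex of its clique, or keep it separate if the clique is empty. This bounds the treedepth of the whole preimage of $Z$. ∎

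**Theorem 6** *Assume Gap-ETH. Let $\mathcal A$ be a class of networks of arity at most $\rho$ whose primal graphs exclude a topological minor. The following are equivalent:*

1. *$\mathcal A$ has an approximation scheme;*
2. *$\mathcal A$ is pliable;*
3. *for every $\varepsilon>0$ there is a $t$ such that, for all $A\in\mathcal A$ and all $M$,*
$$(1-\varepsilon)\,U_t(A,M)\le\operatorname{val}(A,M)\le U_t(A,M).$$

*Proof.* Propositions 1 and 2 show that (2) implies (3), and clearly (3) implies (1).

Assume (1), and let $\varepsilon$, $A$ and $M$ be given. By Lemma 1 (1) we may assume that $G(M)$ is a subgraph of the primal graph. By Lemma 7 and Lemma 1 (2), a restriction of $M$ has a $d$-layered graph and retains a fraction $1-2\rho\varepsilon$ of the value. Apply Lemma 8 with $Z$ its whole frame. This gives

$$\alpha_t(A)\ge(1-\varepsilon)(1-2\rho\varepsilon)$$

for a $t$ that does not depend on $A$ or $M$. Now (2) follows from Proposition 2. ∎

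## 6 Conclusion

Shared tables can make a network of large treewidth easy, because the network may fold onto one with a narrow join tree. Under the randomized Gap-ETH, and for nonnegative (max, +) valuations of bounded arity, such foldings account for all polynomial-time bounds within a constant factor. They also account for all approximation schemes on dense classes and on classes excluding a topological minor. In these cases, whenever some algorithm achieves the required accuracy, so does a linear program over small tables. Each hardness proof uses one fixed network, so it also applies to algorithms that may preprocess the network without any time limit.

For arbitrary classes, the necessity of pliability remains open. Lemma 4 reduces the question to interpretations with degenerate graphs, but such graphs need not have the layered structure used in Section 5.4. It also remains open whether the logarithmic factor in Theorem 5 is needed, and how far the classification extends to other ordered semirings.
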